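# Steady-state response assignment by decentralized linear compensators: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear plant with several control stations and no feedthrough from inputs to measurements. It is driven by constants and sinusoids whose frequencies are not eigenvalues of the plant. We determine exactly when local linear compensators, possibly time-varying, can exponentially stabilize the plant and assign a prescribed moment to an output that need not be measured. The quotient fixed modes must be stable, and some steady state that realizes the moment must be *self-checking*: the stations cannot act on false values of the exogenous state without one of them noticing. A finite recursion on subspaces tests this condition. Its failure excludes all linear compensators. Its success yields periodic ones, provided that the quotient fixed modes are stable and a nonresonance condition holds. For time-invariant compensators we obtain a cut-set criterion, and we show that the problem is $\exists\mathbb R$-hard even for nonresonant plants. Finally, we give a linear plant that nonlinear decentralized compensators regulate globally, although no linear ones achieve regulation with exponential stability.

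## I. Introduction

The moment of a linear system records its steady-state response to a signal generator [1]. Consider

$$\dot x=Ax+Bu+P\omega,\qquad y=Cx+Du+Q\omega,\qquad \dot\omega=S\omega,$$

where $A$ and $S$ have disjoint spectra. The open-loop moment is $M_{\rm open}=C\Pi+Q$, where $\Pi S=A\Pi+P$. Jang and Lee [2] observed that a compensator with steady-state output $M_{\rm c}\omega$ moves the moment to $M_{\rm open}+\mathcal T_S(M_{\rm c})$, where $\mathcal T_S$ is a linear operator, studied also in [3]. Assigning a moment thus amounts to solving a linear equation. Their canonical compensator can be made stabilizing exactly when the plant is stabilizable and detectable and $(M_{\rm open},S)$ is detectable. Assigning the zero moment is the regulator problem of Francis [4].

The argument of [2] is modular: in steady state, each block of the loop sees the others as virtual signal generators. This suggests asking what happens with several compensators, each with its own sensors and actuators. Decentralized stabilization is well understood, for time-invariant compensators [5]–[7] and time-varying ones [8], [9]. Davison [10] solved the robust servomechanism problem, in which each station measures its own regulated output. Cooperative regulation [11], [12] distributes the exogenous state over a communication network. To our knowledge, no necessary and sufficient condition has been given for the decentralized form of the general problem of [2], [4].

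The new difficulty is that the virtual generators of different stations may disagree. In an exponentially stable linear loop, only persistent signals can keep them in agreement. These signals must pass through the plant without disturbing the assigned output.

In this paper we solve the problem for linear compensators, under the standing assumptions of Section II.

1. A moment is assignable if and only if the quotient fixed modes are stable and the moment is realized by a self-checking steady state. The number of frequencies needed has an explicit bound, so the problem is decidable (Theorem 1).
2. For time-invariant compensators, the condition becomes a family of cut-set inequalities (Theorem 2).
3. Under nonresonance, a recursion on subspaces decides the problem, and periodic compensators achieve everything that time-varying ones do (Theorem 3, Corollary 1).
4. Requiring time invariance, or dropping nonresonance, makes the problem at least as hard as solving real polynomial equations (Theorem 4).
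5. Nonlinear compensators can achieve asymptotic regulation of a linear plant for which the linear problem has no solution (Theorem 5).

Several ideas are borrowed. Signaling through the plant goes back to [13], and its relation to network coding is developed in [14]. Lemma 1 is the decomposition behind [6], [9], and Lemma 5 adapts the method of [6], [8]. Self-checking resembles local checking in self-stabilizing algorithms [15]. The hardness proof is in the spirit of [16]. Theorem 5 is a regulation analogue of Witsenhausen's example [17], and it uses the convexity device of Behrend [18].

Section II formulates the problem. Section III states the assignability condition and proves its necessity. Section IV constructs the compensators. Section V treats the decision problem. Sections VI and VII give examples and conclusions.

*Notation:* $\mathbb I$ is the imaginary axis, $\mathrm i$ is the imaginary unit, $\sigma(\cdot)$ is the spectrum, and $\operatorname{col}$ stacks its arguments. The Sylvester operator is $\mathcal L(\Pi)=\Pi S-A\Pi$. The spectral projector of $S$ at $\mu$ is $\Theta_\mu$, with $\Theta_\mu=0$ for $\mu\notin\sigma(S)$. A trigonometric polynomial is a finite sum $V(t)=\sum_{\mu\in\mathbb I}V_\mu e^{\mu t}$, and its frequencies are the $\mu$ with $V_\mu\ne0$. A linear system is called *stable* if it is uniformly exponentially stable. Identities between measurable functions hold almost everywhere.

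## II. Problem formulation

### A. Open-loop moments

Consider the plant with $N$ stations

$$\dot x=Ax+\sum_{j=1}^NB_ju_j+P\omega,\qquad y_i=C_ix+Q_i\omega,\qquad y_0=C_0x+Du+Q_0\omega, \tag{1}$$

where $x\in\mathbb R^n$, $u=\operatorname{col}(u_i)$, and $\dot\omega=S\omega$ with $\omega\in\mathbb R^\nu$. Station $i$ measures $y_i\in\mathbb R^{p_i}$ and applies $u_i$. The steady state of $y_0$ is to be assigned. This output may consist of the measurements, as in [2], but it need not. Communication links, if any, are part of the plant.

Throughout, $S$ is diagonalizable over $\mathbb C$, $\sigma(S)\subset\mathbb I$, and $\sigma(A)\cap\sigma(S)=\emptyset$.

Let $B=[B_1\ \cdots\ B_N]$, $W_{ij}(s)=C_i(sI-A)^{-1}B_j$, and $W=(W_{ij})_{i,j=1}^N$. The open-loop moments and the moment transfer operators are

$$M_{{\rm open},i}=C_i\mathcal L^{-1}(P)+Q_i,\qquad \mathcal T_{ij}(M)=C_i\mathcal L^{-1}(B_jM),\qquad \mathcal T_0(M)=C_0\mathcal L^{-1}(BM)+DM.$$

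### B. Decentralized compensators & closed-loop steady state

Station $i$ uses a compensator of any finite order,

$$\dot\xi_i=F_i(t)\xi_i+G_i(t)y_i,\qquad u_i=H_i(t)\xi_i+E_i(t)y_i, \tag{2}$$

whose coefficients are bounded and measurable on $\mathbb R$. Suppose that the closed loop with $\omega=0$ is stable. For $\omega=e^{St}\theta$ it then has exactly one solution that is bounded on $\mathbb R$, which we write as

$$x=X(t)\theta,\qquad \xi_i=\Xi_i(t)\theta,\qquad u_i=U_i(t)\theta,\qquad y_i=Y_i(t)\theta.$$

The compensators *assign* $M_{\rm des}$ if the loop is stable and $y_0=M_{\rm des}\omega$ along this solution for every $\theta$. With $V=\operatorname{col}(X,U)$, the second requirement gives

$$R\!\left(\tfrac{d}{dt}\right)V=-\begin{bmatrix}P\\Q_0-M_{\rm des}\end{bmatrix}e^{St},\qquad R(s):=\begin{bmatrix}A-sI&B\\C_0&D\end{bmatrix}. \tag{3}$$

For every solution of (3) we put $Y_i=C_iX+Q_ie^{St}$.

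**Definition 1.** A *plan* is a real trigonometric polynomial $V$ that solves (3). It is *stationary* if $V=\operatorname{col}(\Pi,M_{\rm c})e^{St}$ with constant $\Pi$ and $M_{\rm c}$. It is *periodic* if it is a stationary plan plus terms $V_\mu e^{\mu t}$ with $\mu\notin\sigma(S)$, each satisfying $V_\mu S=\lambda V_\mu$ for some $\lambda\in\sigma(S)$ with $\mu-\lambda\in\mathrm i\mathbb Z$.

For a periodic plan, $V(t)e^{-St}$ has period $2\pi$. Stationary plans correspond to the solutions of the moment equation of [2],

$$\mathcal T_0(M_{\rm c})=M_{\rm des}-M_{{\rm open},0}. \tag{4}$$

For these, $Y_i=M_ie^{St}$ with $M_i=M_{{\rm open},i}+\sum_j\mathcal T_{ij}(M_{{\rm c},j})$.

*Remark 1.* It is equivalent to ask for compensators that are stabilizing on $[0,\infty)$ and give $y_0-M_{\rm des}\omega\to0$. Indeed, choose $t_k\to\infty$ with $e^{St_k}\to I$ such that the coefficients, shifted by $t_k$, converge weak-$*$ in $L^\infty$. The closed-loop equations are affine in these coefficients. Along a subsequence, the shifted solutions and transition matrices therefore converge locally uniformly to those of the limit, and the limit assigns $M_{\rm des}$.

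### C. Problem statement

**Question 1.** Which moments can compensators (2) assign?

**Question 2.** What changes if the compensators must be time-invariant?

**Question 3.** Can assignability be decided, and the compensators found, by linear algebra?

**Question 4.** Can nonlinear compensators do more?

## III. Moment assignability

### A. Decomposition of the closed loop

Draw an edge $j\to i$ whenever $W_{ij}\not\equiv0$. A *component* is a strongly connected component of this graph. For a component $J$, let $\Sigma_J=(A_J,(B_j^J),(C_i^J))$ be a minimal realization of $(W_{ij})_{i,j\in J}$.

**Lemma 1.** *The ratio $\det(sI-A)/\prod_J\det(sI-A_J)$ is a polynomial. The closed loop (1), (2) is stable if and only if its roots have negative real parts and, for every component $J$, the loop of $\Sigma_J$ with the compensators of $J$ is stable.*

These roots are the *quotient fixed modes* [9].

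*Proof.* Order the components $J_1,\dots,J_\ell$ so that no edge leads to an earlier component. Let $\mathcal R_a$ be the subspace reachable with the inputs of $J_a\cup\dots\cup J_\ell$, with $\mathcal R_{\ell+1}=0$. Let $\mathcal O_a$ be the part of $\mathcal R_a$ that is unobservable from $J_a$. The measurements of $J_1,\dots,J_a$ vanish on $\mathcal R_{a+1}$, so

$$\mathbb R^n\supseteq\mathcal R_1\supseteq\mathcal O_1\supseteq\mathcal R_2\supseteq\dots\supseteq\mathcal O_\ell\supseteq0.$$

The system induced on $\mathcal R_a/\mathcal O_a$ is a minimal realization of the transfer matrix of $J_a$.

Adjoin to $\mathcal R_a$ the compensator states of $J_a,\dots,J_\ell$, and to $\mathcal O_a$ those of $J_{a+1},\dots,J_\ell$. This gives a chain of invariant subspaces of the closed loop. Its successive quotients are the stated loops and the maps induced by $A$ on $\mathbb R^n/\mathcal R_1$ and $\mathcal O_a/\mathcal R_{a+1}$. A block triangular system with bounded coefficients is stable exactly when its diagonal blocks are. ∎

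### B. Self-checking plans

Suppose that the generator is at rest, but each station $i$ behaves as if its initial state were $\delta_i$. The error goes unnoticed if every station measures what it expects.

**Definition 2.** Let $V$ be a bounded solution of (3). A vector $\delta=\operatorname{col}(\delta_i)\in\mathbb R^{N\nu}$ is a *phantom* of $V$ if, for every component $J$, the signals

$$u_j=U_j(t)\delta_j,\qquad y_j=Y_j(t)\delta_j,\qquad j\in J,$$

form an input-output trajectory of $\Sigma_J$ on $\mathbb R$. The phantoms form a subspace $\operatorname{Ph}(V)$. We call $V$ *self-checking* if every phantom satisfies $U_i\delta_i\equiv0$ and $Y_i\delta_i\equiv0$ for all $i$.

Let $\mathsf D^{-1}\mathsf N$ be a left coprime polynomial factorization of the matrix obtained from $W$ by setting the blocks between different components to zero. Take $\mathsf D$ row reduced. Then $\mathsf D$ and $\mathsf N$ have degree at most $n$, and $\mathsf D(\mu)$ is invertible for $\mu\notin\sigma(A)$. The trajectories of a minimal realization are the weak solutions of $\mathsf D(\frac d{dt})y=\mathsf N(\frac d{dt})u$ [19]. Hence $\delta$ is a phantom exactly when

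$$\mathsf D\!\left(\tfrac d{dt}\right)\operatorname{col}(Y_i\delta_i)=\mathsf N\!\left(\tfrac d{dt}\right)\operatorname{col}(U_i\delta_i). \tag{5}$$

For a plan, (5) splits into one linear equation in $\delta$ for each frequency.

**Theorem 1.** *The following statements are equivalent.*

*(a) Some compensators (2) assign $M_{\rm des}$.*

*(b) The quotient fixed modes have negative real parts, and there is a self-checking plan.*

*(c) Statement (b) holds with a plan that has at most $(n+2N+1)\nu$ frequencies.*

*In that case, compensators of total order at most $n+2N\nu$ suffice. If the plan in (b) is periodic, they can be taken $2\pi$-periodic.*

Clearly (c) implies (b). We prove (a)⇒(c) in Section III-C and (b)⇒(a) in Section IV. For rational data, (c) is a first-order statement over the reals, so assignability is decidable by Tarski's theorem.

*Remark 2.* Suppose that the graph is strongly connected and the plan is stationary. Then $\operatorname{Ph}(V)$ is the unobservable subspace of $(L,I_N\otimes S)$, where

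$$(L\delta)_i=M_{{\rm open},i}\,\delta_i+\sum_j\mathcal T_{ij}(M_{{\rm c},j})(\delta_i-\delta_j).$$

This is a grounded Laplacian whose weights are moments. The weights depend on $M_{\rm c}$, so the choice of steady state determines what the stations can tell one another. For $N=1$ we have $L=M_{{\rm open},1}$, and self-checking means that $M_{\rm c}$ vanishes on the unobservable subspace of $(M_{{\rm open},1},S)$. The detectability condition of [2] is the case in which this subspace is zero.

### C. Silent signals and necessity

**Lemma 2.** *If compensators (2) assign $M_{\rm des}$, their steady state is self-checking.*

*Proof.* Let $\delta$ be a phantom and $J$ a component. The corresponding state $x_J$ of $\Sigma_J$ is bounded, because its input and output are bounded and $\Sigma_J$ is observable. For $j\in J$, the function $\Xi_j\delta_j$ solves (2) with input $Y_j\delta_j$ and output $U_j\delta_j$. Together, these functions form a bounded solution on $\mathbb R$ of the loop of $\Sigma_J$. That loop is stable by Lemma 1, so the solution is zero. ∎

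The steady state of a time-varying loop need not be a trigonometric polynomial. To replace it by one, we study the signals that leave $y_0$ unchanged.

Let $\mathcal K=(\mathcal K_1,\dots,\mathcal K_N)$ be a tuple of subspaces of $\mathbb R^\nu$. A matrix or matrix function $\operatorname{col}(X,U)$ *respects* $\mathcal K$ if $U_i\mathcal K_i=0$ for all $i$. Thus $\mathcal K_i$ consists of directions of $\theta$ that station $i$ does not use.

Let $R_{\mathcal K}(s)$ be the map $Z\mapsto R(s)Z$ on the complex matrices that respect $\mathcal K$. Its kernel $\mathcal Z_s(\mathcal K)$ is the space of *silent signals* at $s$. A *resonance* of $\mathcal K$ is a point at which $R_{\mathcal K}(s)$ has less than its normal rank. In coordinates, $R_{\mathcal K}$ is a pencil in which $s$ occurs in only $n\nu$ rows. Hence there are at most $n\nu$ resonances.

For $\delta\in\mathbb C^{N\nu}$, define on the same domain

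$$\Psi_\delta(s)\operatorname{col}(X,U)=\mathsf D(s)\operatorname{col}(C_iX\delta_i)-\mathsf N(s)\operatorname{col}(U_i\delta_i).$$

Let $\Delta_\infty(\mathcal K)$ be the subspace of those $\delta$ for which $\Psi_\delta(s)\mathcal Z_s(\mathcal K)=0$ at every $s$ that is not a resonance.

**Lemma 3.** *(i) If $\Psi_\delta(s)\mathcal Z_s(\mathcal K)=0$ for more than $n(\nu+1)$ values of $s$, then $\delta\in\Delta_\infty(\mathcal K)$.*

*(ii) If $\delta\in\Delta_\infty(\mathcal K)$, then $q\Psi_\delta=\mathsf HR_{\mathcal K}$ for a polynomial matrix $\mathsf H$ and a nonzero polynomial $q$ whose roots are resonances.*

*Proof.* Let $\kappa$ be the normal rank of $R_{\mathcal K}$.

(i) Append any row of $\Psi_\delta$ to $R_{\mathcal K}$. The minors of order $\kappa+1$ have degree at most $n\nu+n$ and vanish at the given points, so they vanish identically. Wherever $R_{\mathcal K}$ has rank $\kappa$, the appended row therefore lies in its row space.

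(ii) Take a Smith form $R_{\mathcal K}=T_1\operatorname{diag}(q_1,\dots,q_\kappa,0)T_2$, with $T_1$ and $T_2$ unimodular. The columns of $T_2^{-1}$ after the $\kappa$-th lie in the kernel of $R_{\mathcal K}$, so $\Psi_\delta T_2^{-1}=[\Psi'\ \ 0]$. Take $q=q_\kappa$ and $\mathsf H=[\Psi'\operatorname{diag}(q/q_k)\ \ 0]T_1^{-1}$. ∎

A *carrier* is a signal $Ze^{\mu t}+\bar Ze^{-\mu t}$ with $\mu\in\mathbb I\setminus\{0\}$ and $Z\in\mathcal Z_\mu(\mathcal K)$. Adding a carrier to a plan that respects $\mathcal K$ gives another such plan.

**Lemma 4.** *Let $V$ be a plan that respects $\mathcal K$. By adding at most $N\nu$ carriers, at new frequencies outside any given finite set, one obtains a plan $V^1$ with*

$$\operatorname{Ph}(V^1)\subseteq\operatorname{Ph}(V)\cap\Delta_\infty(\mathcal K).$$

*If $V$ is stationary and every $\mathcal K_i$ is $S$-invariant, then $V^1$ can be taken periodic.*

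*Proof.* A carrier at an unused frequency $\mu\notin\sigma(S)$ keeps the existing equations in (5) and adds the equation $\Psi_\delta(\mu)Z=0$. Suppose that the current plan has a phantom $\delta\notin\Delta_\infty(\mathcal K)$. By Lemma 3(i), for all but finitely many $\mu$ there is $Z\in\mathcal Z_\mu(\mathcal K)$ with $\Psi_\delta(\mu)Z\ne0$. Adding this carrier lowers the dimension of the phantom space, which can happen at most $N\nu$ times.

For the last claim, choose $\lambda\in\sigma(S)$ such that $\delta'=\operatorname{col}(\Theta_\lambda\delta_i)\notin\Delta_\infty(\mathcal K)$. Choose an unused $\mu\in\lambda+\mathrm i\mathbb Z$ and $Z\in\mathcal Z_\mu(\mathcal K)$ with $\Psi_{\delta'}(\mu)Z\ne0$. By invariance, $Z\Theta_\lambda\in\mathcal Z_\mu(\mathcal K)$. Since $\Psi_\delta(\mu)(Z\Theta_\lambda)=\Psi_{\delta'}(\mu)Z$, we may use $Z\Theta_\lambda$ as the coefficient of the carrier. ∎

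*Proof of Theorem 1, (a)⇒(c).* The condition on the quotient fixed modes follows from Lemma 1. Let $V$ be the closed-loop steady state, and put

$$\mathcal K_i=\{\theta:U_i(\cdot)\theta\equiv0\}.$$

Let $\Omega$ consist of $\sigma(S)$ and the resonances of $\mathcal K$ on $\mathbb I$. This set is closed under conjugation and has at most $(n+1)\nu$ elements. Choose $\tau_k\to\infty$ such that the means

$$V_\mu=\lim_{k\to\infty}\frac1{\tau_k}\int_0^{\tau_k}V(t)e^{-\mu t}dt,\qquad\mu\in\Omega,$$

exist. Taking these means in (3) and integrating by parts shows that $V^0=\sum_{\mu\in\Omega}V_\mu e^{\mu t}$ is a plan. It respects $\mathcal K$. Apply Lemma 4 to $V^0$, with carriers outside $\Omega\cup\sigma(A)$. The resulting plan $V^1$ has at most $(n+2N+1)\nu$ frequencies.

Let $\delta$ be a phantom of $V^1$. We claim that it is a phantom of $V$. It is a phantom of $V^0$, so by (5) it suffices to show that the distribution

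$$\varphi=\Psi_\delta\!\left(\tfrac d{dt}\right)(V-V^0)$$

vanishes. Since $R_{\mathcal K}(\frac d{dt})(V-V^0)=0$ and $\delta\in\Delta_\infty(\mathcal K)$, Lemma 3(ii) gives $q(\frac d{dt})\varphi=0$.

Let $\chi$ be a smooth function with compact support. Then $\chi*\varphi$ is the convolution of $V-V^0$ with a smooth matrix kernel of compact support. Like $V-V^0$, it is therefore bounded and has zero mean along $(\tau_k)$ at every $\mu\in\Omega$. It is also a bounded solution of $q(\frac d{dt})f=0$, and hence a trigonometric polynomial with frequencies in $\Omega$. Thus $\chi*\varphi=0$ for every $\chi$, which proves the claim.

By Lemma 2, $U_i\delta_i\equiv0$ and $Y_i\delta_i\equiv0$. The first identity says that $\delta_i\in\mathcal K_i$, so $U_i^1\delta_i\equiv0$. For $\mu\in\Omega$, the coefficient $Y^1_{i,\mu}\delta_i$ is a mean of $Y_i\delta_i$, so it vanishes. At a carrier frequency it vanishes by (5), because $\mathsf D(\mu)$ is invertible. Hence $V^1$ is self-checking. ∎

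## IV. Compensators for steady-state assignment

### A. Canonical structure

Fix a plan, and let $\mathcal N_i=\{\theta:U_i\theta\equiv0,\ Y_i\theta\equiv0\}$. We regard $U_i$ and $Y_i$ as maps on $\mathbb R^\nu/\mathcal N_i$.

If the plan is periodic, each coefficient of $U_i$ and $Y_i$ is only rescaled by right multiplication with $S$. Then $\mathcal N_i$ is $S$-invariant, and we let $S_i$ be the map induced by $S$ on the quotient. Otherwise, let $S_i=0$.

Put $\hat U_i=U_ie^{-S_it}$ and $\hat Y_i=Y_ie^{-S_it}$. These are trigonometric polynomials. They are $2\pi$-periodic for a periodic plan and constant for a stationary one. Station $i$ runs

$$\dot\eta_i=S_i\eta_i+w_i,\qquad u_i=\hat U_i(t)\eta_i+v_i,\qquad r_i=y_i-\hat Y_i(t)\eta_i, \tag{6}$$

where $\eta_i\in\mathbb R^\nu/\mathcal N_i$ and $(v_i,w_i)$ is the output of a linear *stabilizer* driven by $r_i$. This is the structure of [2], with a reduced and possibly modulated copy of the generator.

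For any stabilizers, the closed loop has the bounded solution $x=X\theta$, $\eta_i=e^{S_it}(\theta+\mathcal N_i)$, on which all $r_i$ and all stabilizer states vanish. Therefore (6) assigns $M_{\rm des}$ whenever the loop is stable.

### B. Stabilizability

Assume (b), and use a self-checking plan in (6). By Lemma 1, it suffices to stabilize, for each component $J$, the augmented system

$$\dot x_J=A_Jx_J+\sum_{j\in J}B_j^J(\hat U_j\eta_j+v_j),\qquad\dot\eta_j=S_j\eta_j+w_j,\qquad r_j=C_j^Jx_J-\hat Y_j\eta_j. \tag{7}$$

Let $\tilde B_j(t)$ and $\tilde C_j(t)$ be its input and output matrices at station $j$. Let $\Phi_K$ be its transition matrix under the local gains $\operatorname{col}(v_j,w_j)=K_j(t)r_j$. System (7) has three properties.

- **(P1)** It is controllable from all stations together on every interval. Indeed, $v_j$ can cancel $\hat U_j\eta_j$, and $\Sigma_J$ is controllable.
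- **(P2)** It is observable from all stations together on every interval. Indeed, if the inputs are zero and $r$ vanishes on an interval, then $r\equiv0$ by analyticity. Representatives of the $\eta_j(0)$, extended by zero outside $J$, then form a phantom. Self-checking gives $\eta_j=0$, and observability of $\Sigma_J$ gives $x_J=0$.
- **(P3)** For each edge $j\to i$ in $J$, the matrix $\tilde C_i(\tau)\Phi_0(\tau,t)\tilde B_j(t)$ is nonzero except at isolated values of $\tau-t$. Indeed, it contains the block $C_i^Je^{A_J(\tau-t)}B_j^J$.

**Lemma 5.** *Fix $j_0\in J$. There are continuous local gains, compactly supported in $(0,2\pi)$, that make (7) controllable and observable on $[0,2\pi]$ from station $j_0$ alone.*

*Proof.* Among continuous gains compactly supported in $(0,\pi)$, choose $K^*$ to maximize the dimension of the span of the columns of $\Phi_{K^*}(0,t)\tilde B_{j_0}(t)$, $0\le t<\pi$. Choose $t_0<\pi$, beyond the support of $K^*$, such that the times $t\le t_0$ already give this span. Let $\mathcal E$ be the image of the span under $\Phi_{K^*}(t_0,0)$.

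Call station $j$ *reached* if the columns of $\Phi_K(t_0,t)\tilde B_j(t)$ lie in $\mathcal E$ for all $t\in(t_0,\pi)$ and all bounded piecewise continuous gains $K$ on $(t_0,\pi)$. Station $j_0$ is reached. For continuous $K$ with compact support this follows from maximality, applied to $K^*+K$. For other $K$ it follows by approximation in $L^1$.

Let $j$ be reached, and let $j\to i$. Fix $K$ and $\tau\in(t_0,\pi)$. By (P3), choose $t\in(\tau,\pi)$ with $\tilde C_i(\tau)\Phi_0(\tau,t)\tilde B_j(t)\neq0$. Use $K$ before $\tau$, a constant gain $\Gamma$ at station $i$ alone on $[\tau,\tau+\varepsilon]$, and zero gains afterwards. Differentiating at $\varepsilon=0$ shows that the columns of

$$\Phi_K(t_0,\tau)\tilde B_i(\tau)\,\Gamma\,\tilde C_i(\tau)\Phi_0(\tau,t)\tilde B_j(t)$$

lie in $\mathcal E$. Since $\Gamma$ is arbitrary, $i$ is reached.

By strong connectivity, every station of $J$ is reached. Taking $K=0$ and using (P1), we find that $\mathcal E$ is the whole state space. This is controllability from $j_0$ on $[0,\pi]$. The same argument for the transposed, time-reversed system, with (P2) in place of (P1), gives gains in $(\pi,2\pi)$ that provide observability. ∎

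We use the following standard result [20, Chs. 14–15]. Suppose that a linear system has bounded continuous coefficients, and that its controllability and observability Gramians over windows of a fixed length are uniformly positive definite. Then an observer-based controller of the same order, with bounded continuous coefficients, makes it stable. The gains are given by Gramians over a sliding window, so they are periodic if the system is.

*Proof of Theorem 1, (b)⇒(a).* For a periodic plan, repeat the gains of Lemma 5 with period $2\pi$.

In general, the coefficients of (7) are almost periodic. For each $\varepsilon>0$ there are thus times $t_k$, $k\in\mathbb Z$, with gaps bounded above and at least $2\pi$, such that a shift by $t_k$ changes the coefficients by at most $\varepsilon$. Apply the shifted gains on each $[t_k,t_k+2\pi]$, and zero gains elsewhere. For small $\varepsilon$, the Gramians of station $j_0$ on these intervals are uniformly positive definite.

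In both cases, an observer-based controller at $j_0$ now stabilizes (7). The states $\eta_i$ have total dimension at most $N\nu$. The observers have total dimension at most $n+N\nu$. ∎

### C. Time-invariant compensators

A time-invariant loop has a stationary steady state, so it can signal only at the frequencies of the generator. For a solution $M_{\rm c}$ of (4) and $\lambda\in\sigma(S)$, put

$$d_i(\lambda)=\operatorname{rank}\big(\operatorname{col}(M_{{\rm c},i},M_i)\Theta_\lambda\big).$$

For a set $\mathcal I$ of stations with complement $\mathcal I'$, put

$$L_{\mathcal I}(\lambda)=\operatorname{blkdiag}_{i\in\mathcal I}(M_i\Theta_\lambda)-W_{\mathcal I\mathcal I}(\lambda)\operatorname{blkdiag}_{i\in\mathcal I}(M_{{\rm c},i}\Theta_\lambda).$$

Recall from [5], [7] that a strictly proper system of order $n$ is stabilizable by time-invariant decentralized compensators if and only if

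$$\operatorname{rank}\begin{bmatrix}A-\lambda I&B_{\mathcal I'}\\C_{\mathcal I}&0\end{bmatrix}\ge n\qquad\text{for all }\mathcal I\text{ and all }\lambda\text{ with }\operatorname{Re}\lambda\ge0. \tag{8}$$

**Theorem 2.** *Time-invariant compensators can assign $M_{\rm des}$ if and only if (8) holds and some solution $M_{\rm c}$ of (4) satisfies*

$$\operatorname{rank}\big[L_{\mathcal I}(\lambda)\ \ W_{\mathcal I\mathcal I'}(\lambda)\big]\ge\sum_{i\in\mathcal I}d_i(\lambda)\qquad\text{for all }\mathcal I\text{ and all }\lambda\in\sigma(S). \tag{9}$$

*Proof.* **Sufficiency:** Attach (6), with the stationary plan, to the whole plant, and apply test (8) to the augmented system. For $j\in\mathcal I'$, the columns of $w_j$ eliminate the rows of $\eta_j$, and the columns of $v_j$ then eliminate the columns of $\eta_j$. The remaining matrix must have rank at least $n+\sum_{i\in\mathcal I}\dim\eta_i$.

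If $\lambda\notin\sigma(S)$, the blocks $S_i-\lambda I$ are invertible, and this requirement is (8) for the plant. If $\lambda\in\sigma(S)$, then $A-\lambda I$ is invertible and $S_i-\lambda I$ has a kernel of dimension $d_i(\lambda)$. Restricting each $\eta_i$ to this kernel and eliminating $x$ shows that the rank is

$$n+\sum_{i\in\mathcal I}\big(\dim\eta_i-d_i(\lambda)\big)+\operatorname{rank}\big[L_{\mathcal I}(\lambda)\ \ W_{\mathcal I\mathcal I'}(\lambda)\big].$$

The requirement is thus (9), and time-invariant stabilizers exist.

**Necessity:** Stability implies (8), and the steady state is stationary, with $\xi_i=\Pi_i\omega$. Fix $\lambda\in\sigma(S)$. The complex space

$$\mathcal G_i=\{(\xi_i,y_i):(\lambda I-F_i)\xi_i=G_iy_i\}$$

has dimension at least $p_i$. On $\bigoplus_i\mathcal G_i$, consider the map $(\xi,y)\mapsto y-W(\lambda)u$, where $u_i=H_i\xi_i+E_iy_i$. It is injective, since $\lambda$ is not a closed-loop eigenvalue. Hence it is bijective, and $\dim\mathcal G_i=p_i$.

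The rows of this map that belong to $\mathcal I$ therefore have rank $\sum_{i\in\mathcal I}p_i$. For $j\in\mathcal I'$, they send $\mathcal G_j$ into the range of $W_{\mathcal I\mathcal I'}(\lambda)$. For $i\in\mathcal I$, the range of $\operatorname{col}(\Pi_i,M_i)\Theta_\lambda$ is a subspace of $\mathcal G_i$ of dimension at least $d_i(\lambda)$, and they send it into the range of $L_{\mathcal I}(\lambda)$. At most $\sum_{i\in\mathcal I}(p_i-d_i(\lambda))$ dimensions remain, which gives (9). ∎

## V. Deciding assignability

### A. Constructive synthesis procedure

Theorem 1 calls for a search over plans, and the search appears circular. What a station can learn depends on the silent signals available, and these depend on what the stations know. We resolve this by first granting every station full knowledge, and then removing whatever cannot be checked.

For a tuple $\mathcal K$ of $S$-invariant subspaces, let

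$$\mathcal M(\mathcal K)=\{M_{\rm c}:\ (4)\text{ holds and }M_{{\rm c},i}\mathcal K_i=0\text{ for all }i\}.$$

If a plan $V$ respects $\mathcal K$, so does the stationary plan $\sum_\lambda V_\lambda\Theta_\lambda e^{\lambda t}$. Thus some plan respects $\mathcal K$ exactly when $\mathcal M(\mathcal K)\ne\emptyset$.

In that case, let $\Delta(\mathcal K)$ be the space of phantoms common to all plans that respect $\mathcal K$. These plans differ from any stationary one among them, $V^{\rm s}$, by silent signals. Hence

$$\Delta(\mathcal K)=\{\delta\in\operatorname{Ph}(V^{\rm s}):\Psi_\delta(\mu)\mathcal Z_\mu(\mathcal K)=0\text{ for all }\mu\in\mathbb I\}. \tag{10}$$

By Lemma 3(i), it suffices to test the imaginary resonances and any $n(\nu+1)+1$ points of $\mathbb I$. The procedure starts from $\mathcal K_i=0$ for all $i$.

1. **Moment assignment:** If $\mathcal M(\mathcal K)=\emptyset$, stop and report failure.
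2. **Checking:** Compute $\Delta(\mathcal K)$, and replace each $\mathcal K_i$ by $\mathcal K_i+\{\delta_i:\delta\in\Delta(\mathcal K)\}$.
3. **Termination:** If no subspace changed, return $\mathcal K^*=\mathcal K$. Otherwise go to Step 1.

The shift $V(t)\mapsto V(t+\tau)e^{-S\tau}$ permutes the plans that respect $\mathcal K$. So $\Delta(\mathcal K)$ is invariant under $I_N\otimes e^{S\tau}$, and the subspaces $\mathcal K_i$ remain $S$-invariant. Since they can only grow, there are at most $N\nu+1$ rounds.

**Theorem 3.** *(i) If the procedure fails, no compensators (2) assign $M_{\rm des}$.*

*(ii) Suppose that it returns a tuple $\mathcal K^*$ with no resonance on $\mathbb I$, and that the quotient fixed modes have negative real parts. Then $2\pi$-periodic compensators of total order at most $n+2N\nu$ assign $M_{\rm des}$.*

*Proof.* (i) If $M_{\rm des}$ is assignable, Theorem 1 provides a self-checking plan $V$. It respects the initial tuple. If it respects the current tuple $\mathcal K$, then $\mathcal M(\mathcal K)\neq\emptyset$ and $\Delta(\mathcal K)\subseteq\operatorname{Ph}(V)$. By self-checking, it then respects the next tuple as well. So the procedure never fails.

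(ii) Take a stationary plan $V^{\rm s}$ that respects $\mathcal K^*$. Lemma 4 gives a periodic plan $V^1$ that respects $\mathcal K^*$, has no frequency in $\sigma(A)$, and satisfies

$$\operatorname{Ph}(V^1)\subseteq\operatorname{Ph}(V^{\rm s})\cap\Delta_\infty(\mathcal K^*)\subseteq\Delta(\mathcal K^*)\subseteq\mathcal K_1^*\times\dots\times\mathcal K_N^*.$$

The second inclusion follows from (10) and the absence of imaginary resonances. The third is the stopping rule. Every phantom thus has $U_i^1\delta_i\equiv0$, and then $Y_i^1\delta_i\equiv0$ by (5). Theorem 1 completes the proof. ∎

For two broad classes of plants, resonance is excluded in advance.

**Corollary 1.** *Assume one of the following.*

*(A) $A$ has no eigenvalue on $\mathbb I$, and the transfer matrix from $u$ to $y_0$ is $\hat W(s)Z_0$, where $Z_0$ is constant and $\hat W(\mu)$ is finite and has full column rank for all $\mu\in\mathbb I$.*

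*(B) Either $N\le2$ or $S$ has simple eigenvalues. Moreover, for every set of stations, including the empty set, $R(s)$ with only the inputs of these stations has constant rank on $\mathbb I$.*

*Then $M_{\rm des}$ is assignable if and only if the quotient fixed modes have negative real parts and the procedure does not fail. In that case, periodic compensators suffice.*

*Proof.* Under (A), $\mathcal Z_\mu(\mathcal K^*)$ is isomorphic to $\{U:Z_0U=0,\ U_i\mathcal K_i^*=0\}$ for every $\mu\in\mathbb I$, so its dimension is constant.

Under (B), some basis of $\mathbb C^\nu$ makes all $\mathcal K_i^*$ coordinate subspaces. Two subspaces always have a common adapted basis, and for simple eigenvalues the eigenvectors of $S$ serve. In this basis, $R_{\mathcal K^*}$ is a direct sum of the matrices in (B).

In both cases there is no imaginary resonance, and Theorem 3 applies. ∎

Condition (A) allows duplicated actuators, as well as arbitrary stable, strictly proper communication links whose inputs do not act on $y_0$.

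### B. Hardness

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations with integer coefficients. It contains NP [21].

**Theorem 4.** *The following problems are $\exists\mathbb R$-hard, already for integer data, $S=0_{2\times2}$, $A=-I$, and scalar $u_i$ and $y_i$:*

*(i) assignability by time-invariant compensators, for plants that satisfy (A);*

*(ii) assignability by compensators (2), when resonance is allowed.*

*Proof.* With auxiliary variables, any polynomial system can be rewritten in polynomial time as equations of the forms $g_a=1$, $g_a+g_b=g_c$, and $g_ag_b=g_c$. We build a plant with $M_{\rm des}=0$, in which each station $k$ has one state, $\dot x_k=-x_k+u_k$.

- For each variable $g_a$, take stations $a1$, $a2$, $a3$ that measure $\omega_1$, $\omega_2$, $\omega_1+\omega_2$, respectively. Include $x_{a3}-x_{a1}-x_{a2}$ in $y_0$.
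- For $g_a=1$, include $x_{a1}-\omega_1$.
- For $g_a+g_b=g_c$, include $x_{a1}+x_{b1}-x_{c1}$.
- For $g_ag_b=g_c$, take a new station $k$ that measures $x_{b1}+\omega_2$, and include $x_k-x_{a2}-x_{c1}$.

Suppose that, in steady state, $x_k=\gamma_ky_k$ for all $k$, with real constants $\gamma_k$. The entries of the first kind vanish exactly when $\gamma_{a1}=\gamma_{a2}=\gamma_{a3}=:g_a$. An entry of the last kind then equals

$$(\gamma_kg_b-g_c)\omega_1+(\gamma_k-g_a)\omega_2.$$

So constants that give $y_0\equiv0$ exist exactly when the equations have a real solution.

Given a solution, the static gains $u_k=\gamma_ky_k$ assign the zero moment, because the closed-loop matrix is triangular with diagonal entries $-1$.

Conversely, let time-invariant compensators assign it. Then $U_k=X_k$ and $Y_k$ are constant rows. Each component is a single station with $W_{kk}=0$, so $\delta$ is a phantom exactly when $Y_k\delta_k=0$ for all $k$. Lemma 2 gives $\ker Y_k\subseteq\ker U_k$, that is, $U_k=\gamma_kY_k$. The transfer matrix from $u$ to $y_0$ is $Z_0/(s+1)$, so (A) holds. This proves (i).

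For (ii), also include every $u_k-x_k$ in $y_0$. This forces $\dot X=0$ and $U=X$ in steady state for any compensators, and the same argument applies. ∎

## VI. Examples

### A. Signaling through an output that is regulated to zero

Two stations push on a common load, and $\omega\in\mathbb R^2$ is constant:

$$\dot x=-x+a_1+a_2,\qquad y_1=\omega,\qquad y_2=x,\qquad y_0=\operatorname{col}(x,\ b-\omega).$$

The inputs are $u_1=a_1$ and $u_2=(a_2,b)$, with $b\in\mathbb R^2$, and $M_{\rm des}=0$. Station 2 must reproduce $\omega$, although its only measurement must tend to zero.

No time-invariant compensators achieve this. For $\mathcal I=\{2\}$, the matrix in (9) has one row, whereas $d_2(0)=2$.

Opposing forces, however, are silent. With $f(t)=[\cos t\ \ \sin t]$, the plan $a_1=-a_2=f(t)\theta$, $b=\theta$ has no nonzero phantom. It is realized by

$$a_1=f(t)y_1,\qquad \dot\eta=f(t)^\top y_2,\qquad a_2=-f(t)\eta,\qquad b=\eta.$$

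The function $x^2+|\eta-\omega|^2$ has derivative $-2x^2$. Stability follows from the invariance principle for periodic systems and Floquet theory.

If $a_1$ is added to $y_0$, no silent signals remain. The procedure then gives $\mathcal K_2=\mathbb R^2$ in the first round and fails in the second.

### B. A linear plant that needs nonlinear compensators

Let $\omega\in\mathbb R$ be constant. Take three stations, with inputs $u_1=(a_1,b_1,c_1)$, $u_2=(a_2,b_2,c_2)$, and $u_3=b_3$, and let

$$\begin{aligned}
\dot x_1&=-x_1+a_1+a_2-2\omega,&\qquad y_1&=y_2=x,\\
\dot x_2&=-x_2+b_1+b_2-2b_3,& y_3&=\omega,\\
\dot x_3&=-x_3+c_1-c_2,& y_0&=\operatorname{col}(a_1-\omega,\ a_2-\omega,\ b_1-b_3,\ b_2-b_3,\ c_1,\ c_2).
\end{aligned} \tag{11}$$

**Theorem 5.** *No compensators (2) assign the zero moment to (11). There are, however, time-invariant real-analytic decentralized compensators for which, for every $\omega$, the closed loop has a globally asymptotically stable equilibrium with $y_0=0$.*

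*Proof.* Every plan has $a_1=a_2=\theta$, $c_1=c_2=0$, $b_1=b_2=b_3=\beta(t)\theta$ for some $\beta$, and $x=0$. Hence $\delta=(1,-1,0)$ is a phantom of every plan, and $U_1\delta_1\not\equiv0$. Theorem 1 gives the first claim.

A strictly convex signal exposes this phantom. Let $\rho=x_2^2/(8+8x_2^2)$, and take

$$\dot\xi_1=-x_1-x_3,\qquad\dot\xi_2=-x_1+x_3,\qquad(a_i,b_i,c_i)=(\xi_i,\ \xi_i^2,\ \rho\,\xi_i),\quad i=1,2,$$

together with $b_3=y_3^2$. In the variables $e=\xi_1+\xi_2-2\omega$ and $d=\xi_1-\xi_2$, the closed loop is

$$\begin{gathered}
\dot e=-2x_1,\qquad\dot x_1=-x_1+e,\qquad\dot d=-2x_3,\qquad\dot x_3=-x_3+\rho d,\\
\dot x_2=-x_2+\tfrac12d^2+\tfrac12e^2+2\omega e.
\end{gathered}$$

The subsystem $(e,x_1)$ is exponentially stable. Since $0\le\rho\le1/8$,

$$\tfrac{\mathrm d}{\mathrm dt}\big(d^2+(d-4x_3)^2\big)=-16x_3^2-8\rho d^2+32\rho\,d\,x_3\le-8x_3^2-4\rho d^2.$$

The state $x_2$ is a stable filter driven by $d$ and $e$. So all solutions are bounded, and the origin is Lyapunov stable.

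On any limit set, $e=x_1=x_3=0$ and $\rho d=0$. There $d$ is constant, and boundedness in backward time gives $x_2=d^2/2$. Then $\rho d=0$ forces $d=x_2=0$. The origin is thus globally attractive, and $y_0$ vanishes there. ∎

## VII. Conclusion

We have characterized the moments that decentralized linear compensators can assign, for constant and sinusoidal generators whose spectrum avoids that of a plant with strictly proper measurements. Besides solving the moment equation and stabilizing the plant, the stations must be able to check one another through signals that leave the assigned output unchanged. Without resonance, all such signals can be used at once on different frequencies, and the problem reduces to linear algebra. Under time invariance or resonance, they compete for isolated frequencies, and the problem is $\exists\mathbb R$-hard.

As in [2], [4], the assignment is exact for the nominal plant. The time-varying compensators also rely on a common clock. Generators with Jordan blocks are not treated here. The characterization for nonlinear compensators remains open, and Theorem 5 shows that it must differ from the linear one.
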